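# Exact Order of Smoothness of the Sliced Wasserstein Energy of Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies the quadratic sliced Wasserstein barycenter energy as a function of the positions of $N$ weighted particles in $\mathbb R^d$, $d\ge2$. For finitely supported input measures, we determine its local order of smoothness at every configuration. Either the energy is real analytic nearby, or it is $\mathscr C^{m-2,1}$ nearby and $\mathscr C^{m-1}$ on no neighborhood, for an explicit integer $2\le m\le d+2$. For equal weights and generic input clouds of $N$ points, $m$ is the length of the shortest affine relation among particles and input points that tie at a common rank in some projection. For arbitrary inputs with finite second moments, we characterize the largest open set where the energy is $\mathscr C^2$ and show that the Hessian is locally Lipschitz there.

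**Keywords** Optimal transport · Sliced Wasserstein distance · Barycenter of measures · Regularity

## 1 Introduction

The sliced Wasserstein distance compares two measures by averaging the transport costs between their 1-D projections. For point clouds, each cost is obtained by sorting, and it typically has a kink whenever two projected particles swap places. Averaging over directions smooths these kinks only in part. The amount of smoothness gained determines which Taylor expansions are available to a scheme that minimizes the energy. In this paper, we compute this amount.

### 1.1 Previous work

*First order regularity.* Sliced barycenters of point clouds originate in [7]. Theorem 1 of Bonneel, Rabin, Peyré and Pfister [1] computes the gradient of the energy for uniform clouds and states that it is Lipschitz. This statement has to be read locally, near clouds of distinct points (see Section 4). Tanguy, Flamary and Delon [8] prove that the energy is semi-concave. Vauthier, Korba and Mérigot [10] extend the $\mathscr C^1$ property to general targets.

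*Second order regularity.* The closest result to ours is due to Vauthier [9, Theorem 1.2]. For equal weights and any target with finite second moment, the energy is $\mathscr C^2$ on clouds of distinct points with no three aligned, and its Hessian is explicit. Examples in [9] show that $\mathscr C^2$ regularity may fail or persist outside this set. That paper also proves definability in $\mathbb R_{\mathrm{an,exp}}$ for discrete, radial and Gaussian targets, which implies analyticity on some unspecified dense open set. Second derivatives of the unsliced energy are studied in [3].

*Integrals over polyhedra.* Our proofs borrow three known ideas. Independence of active constraints governs the differentiability of Gaussian measures of polyhedra [4]. Fourier transforms of polyhedra can be analyzed by iterating Stokes' formula along flags of faces [2,6]. Analytic estimates can be localized with Ehrenpreis' cut-off functions [5, Chapter 8]. We prove the versions that we need.

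### 1.2 Contributions

Theorem 1 gives the exact local order of smoothness at every configuration, for all finitely supported inputs. It allows arbitrary weights and cardinalities and needs no genericity. It shows in particular that, for such inputs, $\mathscr C^{d+1}$ regularity implies analyticity.

Theorem 2 treats inputs with finite second moments. It replaces the sufficient condition of [9] by a necessary and sufficient one, and improves the conclusion from $\mathscr C^2$ to the optimal class $\mathscr C^{2,1}$. It also gives the exact order everywhere for radial or non-degenerate Gaussian inputs.

Theorem 3 returns to the uniform clouds of [1]. For generic inputs it expresses the order through affine relations, and it shows that every allowed order occurs when $N\ge d+1$.

### 1.3 Notations

Throughout, $d\ge2$, $[N]=\{1,\dots,N\}$ and $P_\theta(x)=\langle x,\theta\rangle$. The sphere $\mathbb S^{d-1}$ carries its uniform probability measure, and linear subspaces carry their Lebesgue measure. We write $H$ for the indicator of $(0,\infty)$. A function is $\mathscr C^{n,1}$ if it is $\mathscr C^n$ with locally Lipschitz derivatives of order $n$. The letter $K$ stands for constants that may change from line to line.

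The quantile function of a probability measure $\sigma$ on $\mathbb R$ is $Q[\sigma]$. By the 1-D transport formula [11], the sliced Wasserstein distance satisfies
$$\mathrm{SW}(\mu,\mu')^2=\int_{\mathbb S^{d-1}}\|Q[P_\theta\sharp\mu]-Q[P_\theta\sharp\mu']\|_{L^2(0,1)}^2\,\mathrm d\theta .$$

## 2 Sliced Wasserstein Energy

### 2.1 Lagrangian Discretization

We fix finitely many probability measures $(\mu_i)_{i\in I}$ on $\mathbb R^d$ with finite second moments. We also fix positive weights $(\lambda_i)_{i\in I}$ and $(a_k)_{k\in[N]}$, each family summing to one. For $X\in\mathbb R^{d\times N}$, let
$$\mu_X=\sum_ka_k\delta_{X_k},\qquad \mathscr E(X)=\sum_{i\in I}\frac{\lambda_i}2\,\mathrm{SW}(\mu_i,\mu_X)^2 .$$

For $\theta\in\mathbb R^d$ and $A\subset[N]$, set $a(A)=\sum_{k\in A}a_k$ and
$$Q_\theta=\sum_i\lambda_iQ[P_\theta\sharp\mu_i],\qquad Z_A(\theta)=\int_{1-a(A)}^1Q_\theta,\qquad f(X,\theta)=\int_0^1Q[P_\theta\sharp\mu_X]\,Q_\theta .$$
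For a smooth function $\chi$ on the sphere, let $h_\chi(X)=\int_{\mathbb S^{d-1}}\chi(\theta)f(X,\theta)\,\mathrm d\theta$. The next proposition reduces the study of $\mathscr E$ to that of $h_1$.

**Proposition 1.** *The function $\mathscr E+h_1$ is a quadratic polynomial. Each $Z_A$ is Lipschitz and positively homogeneous, and $f(X,c\theta)=c^2f(X,\theta)$ for all $c\in\mathbb R$. For $t_*\le\min_k\langle X_k,\theta\rangle$,*
$$f(X,\theta)=t_*Z_{[N]}(\theta)+\int_{t_*}^\infty Z_{\{k\,;\,\langle X_k,\theta\rangle>t\}}(\theta)\,\mathrm dt. \tag{1}$$

The proofs for this section are in Appendix A.

For disjoint $S,A\subset[N]$, we define the finite difference
$$g_{S,A}=\sum_{C\subset S}(-1)^{|S\setminus C|}Z_{A\cup C}.$$
Inclusion-exclusion gives, for $B$ and $C$ disjoint from $A$ and $S\subset C$,
$$Z_{A\cup B}=\sum_{D\subset B}g_{D,A},\qquad g_{C,A}=\sum_{D\subset C\setminus S}(-1)^{|C\setminus S|-|D|}\,g_{S,A\cup D}. \tag{2}$$

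### 2.2 Jumps of Discrete Inputs

In this subsection the $\mu_i$ are finitely supported. Consider the hyperplanes $(y-y')^\perp$, where $y\ne y'$ are atoms of the same input. A *flat* is an intersection of such hyperplanes, including $\mathbb R^d$ itself. The *walls* of a flat $F$ are the flats of codimension one in $F$. Its *cells* are the connected components of the complement of its walls. On a cell of $\mathbb R^d$ the order of the projected atoms of each input is fixed, so every $Z_A$ is linear there.

A *step function* on $F$ is a function that is constant on each cell. For each wall $F'$, fix a unit normal $\mathbf n_{F'}\in F$. The jump
$$[u]_{F'}(\theta)=\lim_{\varepsilon\downarrow0}\big(u(\theta+\varepsilon\mathbf n_{F'})-u(\theta-\varepsilon\mathbf n_{F'})\big)$$
of a step function $u$ on $F$ is a step function on $F'$. For $w\in F$ and any test function $\varphi$, the divergence theorem reads
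$$\int_Fu\,\partial_w\varphi=-\sum_{F'}\langle w,\mathbf n_{F'}\rangle\int_{F'}[u]_{F'}\,\varphi. \tag{3}$$

Let $g$ be continuous and linear on each cell of $\mathbb R^d$, and let $E$ be a flat of codimension $j\ge1$. The *iterated jumps* of $g$ on $E$ are the step functions $[\cdots[\partial_eg]_{E_1}\cdots]_{E_j}$. Here $e$ is a coordinate vector and $\mathbb R^d\supset E_1\supset\dots\supset E_j=E$ is a chain of successive walls.

### 2.3 Contacts

We say that $g$ is *active on $\mathbb R^d$ at $\theta$* if $\theta\in\operatorname{supp}g$. For finitely supported inputs and a flat $E\ne\mathbb R^d$, we say that $g$ is *active on $E$ at $\theta$* if $\theta$ lies in the closed support of one of its iterated jumps on $E$. If a linear combination is active on $E$ at $\theta$, then so is one of its terms.

**Definition 1** (Contact)**.** *A contact of $X$ is a tuple $(\theta,S,A,E)$, with $\theta\neq0$ and $S,A\subset[N]$ disjoint, such that:*

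- (C1) *for some $t$, the value $\langle X_k,\theta\rangle$ equals $t$ for $k\in S$, is $\ge t$ for $k\in A$, and is $\le t$ otherwise;*
- (C2) *$g_{S,A}$ is active on $E$ at $\theta$;*
- (C3) *the orthogonal projections of $(X_k)_{k\in S}$ on $E$ are affinely dependent.*

*If $E=\mathbb R^d$, the contact is called pure and its size is $|S|$. Otherwise its size is $|S|+\operatorname{codim}E+1$.*

Let $m_0(X)$ be the least size of a pure contact. For finitely supported inputs, let $m(X)$ be the least size of any contact. We use the convention $\min\emptyset=\infty$.

**Proposition 2.** *In a contact realizing $m(X)$ or $m_0(X)$, no proper subset of $S$ satisfies* (C3)*, and $2\le|S|\le\dim E+1$. Consequently $m(X)\in\{2,\dots,d+2,\infty\}$, and $m(X)=\infty$ outside a proper algebraic subset of $\mathbb R^{d\times N}$.*

## 3 Regularity of the Energy

### 3.1 Discrete Inputs

Our main result states that contacts account for all the singularities, and that the singularities of the smallest contacts never cancel each other.

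**Theorem 1.** *Assume that the $\mu_i$ are finitely supported. Let $X\in\mathbb R^{d\times N}$ and $m=m(X)$.*

1. *If $m=\infty$, then $\mathscr E$ is real analytic near $X$.*
2. *If $m<\infty$, then $\mathscr E$ is $\mathscr C^{m-2,1}$ near $X$, and it is $\mathscr C^{m-1}$ on no neighborhood of $X$.*

The proof is given in Appendix B. Together with Proposition 2, it has the following consequence.

**Corollary 1.** *For finitely supported inputs, if $\mathscr E$ is $\mathscr C^n$ on an open set, then it is $\mathscr C^{n,1}$ there. If it is $\mathscr C^{d+1}$ there, then it is analytic there.*

### 3.2 General Inputs

For other inputs, pure contacts determine the order up to a threshold set by the smoothness of the $Z_A$.

**Theorem 2.** *Assume that the $\mu_i$ have finite second moments. Let $r\ge1$ be an integer such that all the $Z_A$ are $\mathscr C^{r-1,1}$ on $\mathbb R^d\setminus\{0\}$, and set $m=\min(m_0(X),r+3)$.*

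1. *$\mathscr E$ is $\mathscr C^{m-2,1}$ near $X$.*
2. *If $m_0(X)\le r+3$, then $\mathscr E$ is $\mathscr C^{m-1}$ on no neighborhood of $X$.*
3. *If the $Z_A$ are analytic on $\mathbb R^d\setminus\{0\}$ and $m_0(X)=\infty$, then $\mathscr E$ is analytic near $X$.*

This is also proved in Appendix B. By Proposition 1, the choice $r=1$ is always allowed, which gives the next statement.

**Corollary 2.** *For inputs with finite second moments and $n\in\{1,2\}$, the energy is $\mathscr C^n$ near $X$ if and only if $m_0(X)\ge n+2$. It is then $\mathscr C^{n,1}$ near $X$. In particular, its Hessian is locally Lipschitz on clouds of distinct points with no three aligned.*

A radial or non-degenerate Gaussian input contributes to $Z_A$ a linear form plus a multiple of $\langle\Sigma\theta,\theta\rangle^{1/2}$, with $\Sigma$ positive definite. For such inputs the $Z_A$ are analytic away from $0$, so both conclusions of Theorem 1 hold with $m=m_0(X)$.

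### 3.3 Uniform Point Clouds

We now take $a_k=1/N$ and $\mu_i=\mu_{Y^{(i)}}$ with $Y^{(i)}\in\mathbb R^{d\times N}$, as in [1]. Let $B_\varrho(X,\theta)$ be the set of indices $k$ for which $\langle X_k,\theta\rangle$ equals the $\varrho$-th largest of the $N$ projections, counted with multiplicity.

**Definition 2** (Visible relation)**.** *A relation is an identity*
$$\sum_k\alpha_kX_k=\sum_l\beta_lY^{(i)}_l\qquad\text{with}\quad i\in I,\quad\sum_k\alpha_k=\sum_l\beta_l=0,\quad\alpha\ne0 .$$
*Its length is $|\operatorname{supp}\alpha|+|\operatorname{supp}\beta|$. It is visible if $\operatorname{supp}\alpha\subset B_\varrho(X,\theta)$ and $\operatorname{supp}\beta\subset B_\varrho(Y^{(i)},\theta)$ for some $\theta\ne0$ and some rank $\varrho$. The least length of a visible relation is $m^\star(X)$.*

Length 2 corresponds to a collision and length 3 to three aligned particles. Length 4 corresponds to four coplanar particles, or to a pair of particles parallel to a pair of input points.

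**Theorem 3.** *For all uniform input clouds of $N$ points, $m\ge m^\star$. If $(Y^{(i)})_{i\in I}$ lies outside a proper algebraic set, which depends on $\lambda$, then $m(X)=m^\star(X)$ for every $X$. If in addition $N\ge d+1$, then $m$ takes all the values $2,\dots,d+2$.*

The proof is given in Appendix C. The last assertion shows that the threshold $d+1$ in Corollary 1 cannot be lowered.

## 4 A Case Study: Pairs of Diracs

We revisit the example of [1, Section 5.1]. Take $d=N=2$, one input $Y=\{\pm(0,1)\}$, and $X=\{\pm(x,y)\}$. With our normalization,
$$\mathscr E=\frac{x^2+y^2+1}4-\frac1\pi\Big(|x|+y\arctan\frac y{|x|}\Big).$$
For $x\ne0$ one has $m=\infty$, and this expression is analytic. For $x=0$ and $y>0$ one has $m=4$, in agreement with the expansion
$$\mathscr E=\frac{x^2+(y-1)^2}4-\frac{|x|^3}{3\pi y^2}+O(|x|^5).$$
Thus $\mathscr C^{2,1}$ cannot be replaced by $\mathscr C^3$ in Corollary 2, even at a global minimizer.

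At the origin one has $m=2$, and the graph has a conical point. The gradient is therefore neither defined everywhere nor uniformly Lipschitz on clouds of distinct points.

## 5 Conclusion

For finitely supported inputs, a single integer determines the local smoothness of the quadratic sliced energy, from Lipschitz continuity up to analyticity. For general inputs with finite second moments, the same construction identifies where the energy is $\mathscr C^2$ and shows that its Hessian is locally Lipschitz there. In particular, Newton's method with the exact Hessian converges quadratically near any non-degenerate critical point in that set.

## A Proofs of Section 2

*Proof of Proposition 1.* Expanding the squares gives $\mathscr E(X)+h_1(X)=\frac1{2d}\sum_ka_k\|X_k\|^2+\text{const}$. The coupling $(P_\theta,P_{\theta'})\sharp\mu_i$ shows that $\|Q_\theta-Q_{\theta'}\|_{L^2}\le K\|\theta-\theta'\|$, so $Z_A$ is Lipschitz.

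Multiplying $\theta$ by $c>0$ multiplies quantiles by $c$. Replacing $\theta$ by $-\theta$ changes each quantile function $Q(v)$ into $-Q(1-v)$ almost everywhere. This gives both homogeneity properties.

Finally, $Q[P_\theta\sharp\mu_X](v)>t$ if and only if $v>1-a(\{k\,;\langle X_k,\theta\rangle>t\})$. Fubini's theorem then gives (1). □

*Proof of Proposition 2.* Suppose that $S'\subsetneq S$ satisfies (C3). By (2), some $g_{S',A\cup D}$ with $D\subset S\setminus S'$ is active on $E$ at $\theta$. Then $(\theta,S',A\cup D,E)$ is a smaller contact, a contradiction.

Any $|S|-1$ of the projected points are thus affinely independent. Since $\theta\in E$, they lie in the affine hyperplane $\{x\in E\,;\langle x,\theta\rangle=t\}$ of $E$. Hence $|S|-1\le\dim E$, and the size is at most $d+2$. Clearly $|S|\geq 2$. For each of the finitely many pairs $(S,E)$ with $|S|\le\dim E+1$, (C3) is a proper algebraic condition on $X$. □

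## B Proof of Theorems 1 and 2

*Notations.* Denote by $X^0$ the configuration under study. We treat three cases together:

- (D) finitely supported inputs, with $m=m(X^0)$;
- (S) $Z_A\in\mathscr C^{r-1,1}$, with $m=\min(m_0(X^0),r+3)$;
- (A) analytic $Z_A$, with $m=m_0(X^0)=\infty$.

Let $\ell_k(\theta,t)=\langle X_k,\theta\rangle-t$. For a test function $\omega$ on $\mathbb R^d\times\mathbb R$, set
$$J[\omega](X)=\int\omega(\theta,t)\,Z_{\{k\,;\,\ell_k(\theta,t)>0\}}(\theta)\,\mathrm d\theta\,\mathrm dt .$$
Fix a non-zero $\psi\ge0$ in $\mathscr C_c^\infty((1,2))$. Fix also $\zeta\in\mathscr C_c^\infty(\mathbb R)$ equal to $1$ on $[-R,R]$, where $R=3\max_k\|X^0_k\|+2$. Put $\omega_\chi(\theta,t)=\psi(\|\theta\|)\chi(\theta/\|\theta\|)\zeta(t)$. By Proposition 1, for $X$ near $X^0$,
$$J[\omega_\chi](X)=c_\psi h_\chi(X)+\text{const},\qquad c_\psi=\int_{\mathbb R^d}\|\theta\|^2\psi(\|\theta\|)\,\mathrm d\theta>0. \tag{4}$$

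*Overview of the proof.* Each derivative of $J[\omega]$ either adds a particle to a tie or differentiates the input data once. The resulting integrals stay bounded until a contact is reached (Lemma 1), which gives the regularity. For optimality, we show that different directions cannot compensate each other (Lemma 2). We then compute the contribution of a single direction, using Lemma 3 when the contact is not pure.

*Preparatory results.*

**Lemma 1.** *Each $(\theta_0,t_0)$ with $\theta_0\ne0$ has a neighborhood $U$ for which there is a ball $\mathcal V$ around $X^0$ with the following properties. Let $\omega\in\mathscr C_c^\infty(U)$ and $1\le n<m$.*

1. *The weak derivatives of order $n$ of $J[\omega]$ are bounded on $\mathcal V$ by $K_n\|\omega\|_{\mathscr C^n}$.*
2. *If $m=\infty$ and $|\partial^\gamma\omega|\le K_0(K_0n)^{|\gamma|}$ for $|\gamma|\le n$, they are bounded by $K^{n+1}n^n$. Here $K$ may depend on $K_0$, but not on $n$ or $\omega$.*

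*Proof.* **Step 1: a finite family of integrals.** Let $B$ and $A_0$ be the sets of $k$ for which $\langle X_k^0,\theta_0\rangle$ equals $t_0$, respectively exceeds $t_0$. For $U$ and $\mathcal V$ small, (2) gives
$$Z_{\{k\,;\,\ell_k>0\}}=\sum_{C\subset B}g_{C,A_0}\prod_{l\in C}H(\ell_l).$$
It suffices to treat one term. Fix $C$ and write $g=g_{C,A_0}$. After shrinking $U$, we may assume that $\theta_0\in\operatorname{supp}g$, since otherwise the term vanishes.

Replace $H$ by smooth non-decreasing approximations $H_\varepsilon$ with values in $[0,1]$. By dominated convergence, it is enough to prove bounds that are uniform in $\varepsilon$.

We attach to $g$ finitely many *profiles*. Each is a function on a flat $E$, is bounded on the relevant region, and has a *level*.

- In case (D), the profiles on $\mathbb R^d$ are $g$ (level 0) and the $\partial_eg$ (level 1). The profiles on a flat of codimension $j\ge1$ are the iterated jumps of $g$ (level $j+1$).
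- In case (S), they are the $\partial^\gamma g$ on $\mathbb R^d$ with $|\gamma|\le r$ (level $|\gamma|$).
- In case (A), we absorb $g$ into $\omega$. The only profile is the constant $1$ on $\mathbb R^d$ (level 0).

Let $u$ be a profile on $E$, of level less than $r$ in case (S). For $w\in E$, the distribution $\partial_wu$ is a combination of profiles of the next level, each seen as a density on its flat. The coefficients are linear in $w$. In case (D), this follows from the continuity of $g$ and from (3).

Shrink $U$ so that every profile whose support misses $\theta_0$ vanishes on $U$, and discard those profiles. For $S\subset C$, a profile $u$ on $E$, and a smooth amplitude $\omega(X,\theta,t)$ compactly supported in $(\theta,t)\in U$, define
$$\mathcal T_{S,u}[\omega](X)=\int_{E\times\mathbb R}\omega\,u(\theta)\prod_{l\in S}H_\varepsilon'(\ell_l)\prod_{l\in C\setminus S}H_\varepsilon(\ell_l).$$
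Its *weight* is $|S|$ plus the level of $u$. The integral to be estimated has weight $0$.

**Step 2: terms of weight less than $m$ are bounded.** We claim that, for such a term, the forms $(\ell_l)_{l\in S}$ are linearly independent on $E\times\mathbb R$ at $X=X^0$. Indeed, their dependence is exactly (C3). Since $u$ was not discarded, $g$ is active on $E$ at $\theta_0$. By (2), so is $g_{S,A_0\cup D}$ for some $D\subset C\setminus S$. Dependence would then make $(\theta_0,S,A_0\cup D,E)$ a contact whose size is at most the weight. This contradicts the definition of $m$.

Shrink $\mathcal V$ so that independence persists. Complete these forms into linear coordinates on $E\times\mathbb R$, with Jacobian bounded below on $\mathcal V$. Since $H'_\varepsilon\geq 0$ and $\int H_\varepsilon'\le1$, we obtain
$$|\mathcal T_{S,u}[\omega](X)|\le K\sup_U|\omega(X,\cdot)|. \tag{5}$$

**Step 3: differentiation.** Consider a term of weight less than $m-1$. Let $\partial$ be the derivative in $X_k$ along a coordinate vector $e$, and let $\theta_e=\langle\theta,e\rangle$.

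By Step 2 and Cramer's rule, there is $w=w(X)\in E\times\mathbb R$, rational in $X$ and regular near $X^0$, with $\ell_l(w)=\delta_{kl}$ for all $l\in S$. We take $w=0$ if $k\notin S$, and $w=(0,-1)$ if $S=\{k\}$.

The operator $\partial-\theta_e\partial_w$ sends $\ell_l$ to $\theta_e(\delta_{kl}-\ell_l(w))$, which vanishes for $l\in S$. Integrating by parts along $w$ therefore gives
$$\begin{aligned}\partial\,\mathcal T_{S,u}[\omega]={}&\mathcal T_{S,u}[\partial\omega-\partial_w(\theta_e\omega)]-\mathcal T_{S,\partial_wu}[\theta_e\omega]\\&+\sum_{l\in C\setminus S}\mathcal T_{S\cup\{l\},u}\big[\theta_e(\delta_{kl}-\ell_l(w))\,\omega\big],\end{aligned} \tag{6}$$
where $\partial_wu$ is expanded into profiles of the next level. The weight increases by at most one.

By our choice of $w$, the level increases only when $|S|\ge2$. In case (S), the first $m-1$ derivatives thus involve only levels up to $\max(m-3,0)\le r$, so (6) is legitimate.

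A derivative of order $n<m$ is now a sum of at most $K^n$ terms $\mathcal T_{S,u}[D_1\cdots D_n\omega]$ of weight at most $n$. The $D_p$ belong to a fixed finite family of differential operators in $(X,\theta,t)$ of order at most one. Their coefficients are polynomial in $(\theta,t)$ and analytic near $X^0$. After one more reduction of $\mathcal V$, (5) proves the first assertion.

**Step 4: growth in $n$.** The value of $D_1\cdots D_n\omega$ at a point is unchanged if $\omega$ is replaced by its Taylor polynomial of degree $n$ at that point. Center there a complex polydisc of fixed small radius $\delta$, on which the coefficients of the $D_p$ are holomorphic and bounded. In case (A), we require the same of the absorbed factor $g$.

On this polydisc the Taylor polynomial is bounded by $K_0e^{(d+1)K_0n\delta}$. By Cauchy's inequality, applying one operator while reducing the radius by $\delta/n$ costs a factor $Kn$. Hence the amplitudes are bounded by $K^{n+1}n^n$, and (5) gives the second assertion. □

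*Proof of regularity.* Cover the compact set $\operatorname{supp}\omega_1$ by finitely many neighborhoods $U_p$ from Lemma 1, and take a subordinate smooth partition of unity. If $m<\infty$, then (4) gives a ball $\mathcal V$ around $X^0$ such that, for every smooth $\chi$,
$$\|\nabla^nh_\chi\|_{L^\infty(\mathcal V)}\le K\|\chi\|_{\mathscr C^{m-1}},\qquad1\le n\le m-1. \tag{7}$$
Taking $\chi=1$ shows that $\mathscr E$ is $\mathscr C^{m-2,1}$ on $\mathcal V$.

*Proof of analyticity.* Let $m=\infty$, and write $\omega_1=\sum_p\omega^p$ with $\omega^p\in\mathscr C_c^\infty(U_p)$. Take a smooth probability density $\phi$ supported in a small ball around $0$, which is the product of a radial function of $\theta$ and a function of $t$. Let $\phi_n$ be the $n$-fold convolution power of $n^{d+1}\phi(n\,\cdot)$.

The support of $\phi_n$ stays in the same small ball, so $\omega^p\star\phi_n\in\mathscr C_c^\infty(U_p)$. Placing at most one derivative on each convolution factor gives
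$$|\partial^\gamma(\omega^p\star\phi_n)|\le K_0(K_0n)^{|\gamma|}\qquad\text{for }|\gamma|\le n.$$
Moreover $\omega_1\star\phi_n=\psi_n(\|\theta\|)\zeta_n(t)$, where $\psi_n$ is supported in $(0,3)$ and $\zeta_n=1$ on $[1-R,R-1]$. So (4) holds for this function, and $c_{\psi_n}\ge c_\psi$ by Jensen's inequality.

By Lemma 1, the derivatives of order $n$ of $h_1$ are bounded by $K^{n+1}n^n$ on a fixed ball, for all $n\ge1$. Hence $h_1$ and $\mathscr E$ are analytic there.

*Preparatory results for optimality.* From now on $m<\infty$.

**Lemma 2.** *Suppose that $h_1$ is $\mathscr C^{m-1}$ near a point $X'$ of the ball $\mathcal V$ of (7). Let $\Lambda:\mathbb R^s\to\mathbb R^{d\times N}$ be linear. Let $\Phi\in\mathscr C_c^\infty(\mathbb R^s)$ be orthogonal to all polynomials of degree at most $m-1$. Then, for every even smooth $\chi$,*
$$\int h_\chi(X'+\varepsilon\Lambda\tau)\,\Phi(\tau)\,\mathrm d\tau=o(\varepsilon^{m-1})\qquad(\varepsilon\downarrow0).$$

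*Proof.* Let $\mathcal P_\chi$ be the Taylor polynomial of degree $m-2$ of $h_\chi$ at $X'$, and set
$$G^\varepsilon_\chi(V)=\varepsilon^{1-m}(h_\chi-\mathcal P_\chi)(X'+\varepsilon V).$$
We must show that $\int G^\varepsilon_\chi(\Lambda\tau)\Phi(\tau)\,\mathrm d\tau\to0$. By (7), the $G^\varepsilon_\chi$ are locally equi-Lipschitz and satisfy
$$|G^\varepsilon_\chi(V)|\le K\|\chi\|_{\mathscr C^{m-1}}\|V\|^{m-1}. \tag{8}$$
Even polynomials are dense among even smooth functions for the $\mathscr C^{m-1}$ norm. By (8), we may therefore assume that $\chi$ is an even polynomial. Multiplying its monomials by powers of $\|\theta\|^2$, we may take it homogeneous of degree $2n\ge m$.

For a fixed unit vector $\theta$, the function $f(X,\theta)$ depends on $X_k$ only through $\langle X_k,\theta\rangle$. Hence $\chi(\theta)\Delta_{X_k}^nf=\chi(\nabla_{X_k})f$ in the sense of distributions. Integrating in $\theta$ and rescaling, we get
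$$\Delta_{V_k}^nG_\chi^\varepsilon=\chi(\nabla_{V_k})G_1^\varepsilon\qquad\text{for all }k.$$
By assumption, $G_1^\varepsilon$ converges locally uniformly to a polynomial of degree at most $m-1$. Every subsequential limit $G$ of $G_\chi^\varepsilon$ thus satisfies $\Delta^n_{V_k}G=0$ for all $k$.

By (8), $G$ is tempered. These equations force its Fourier transform to be supported at the origin. So $G$ is a polynomial, of degree at most $m-1$ by (8), and $G\circ\Lambda$ is orthogonal to $\Phi$. The Arzelà–Ascoli theorem concludes the proof. □

**Lemma 3.** *Let $L$ be a Euclidean space of dimension $j\ge1$, with a finite family of hyperplanes whose intersection is $\{0\}$. Let $g_0$ be continuous and linear on each cell. Suppose that some directional derivative $\partial_vg_0$ has a non-zero iterated jump on $\{0\}$. Then, for $\xi$ in a dense subset of $L\setminus\{0\}$, there is $c_\xi\ne0$ such that, for all test functions $\omega$ on $L$ and $\eta$ on $\mathbb R$,*
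$$\int_L\omega(y)g_0(y)\,\eta^{(j+1)}\big(\langle\xi,y\rangle/\varepsilon\big)\,\mathrm dy=c_\xi\,\omega(0)\eta(0)\,\varepsilon^{j+1}+o(\varepsilon^{j+1}).$$

*Proof.* For a function $u$ on a flat $F$ of dimension $p$, let $\Psi_\nu(u,\omega)=\int_Fu\,\omega\,e^{-\mathrm i\nu\langle\xi,y\rangle}\,\mathrm dy$. We first show that, for step functions $u$ and for $\xi$ outside finitely many hyperplanes,
$$(\mathrm i\nu)^p\,\Psi_\nu(u,\omega)\longrightarrow c(u,\xi)\,\omega(0)\qquad(|\nu|\to\infty). \tag{9}$$
Here $c(u,\cdot)$ is a linear combination of functions $\prod_{l=1}^p\langle\xi,w_l\rangle^{-1}$, where each $(w_l)$ is a basis of $F$.

For $p=0$ this holds with $c=u(0)$. For $p\ge1$ and $w\in F$, (3) gives
$$\mathrm i\nu\langle\xi,w\rangle\Psi_\nu(u,\omega)=\Psi_\nu(u,\partial_w\omega)+\sum_{F'}\langle w,\mathbf n_{F'}\rangle\Psi_\nu([u]_{F'},\omega).$$
By induction the sum is $O(|\nu|^{1-p})$. Fix one non-zero $w$ and exclude $\xi\perp w$. Starting from $\Psi_\nu=O(1)$ and using the identity $p$ times gives $\Psi_\nu(u,\omega)=O(|\nu|^{-p})$ for every $\omega$. One more use gives (9). Passing to the limit for arbitrary $w\in F$ then yields
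$$\langle\xi,w\rangle\,c(u,\xi)=\sum_{F'}\langle w,\mathbf n_{F'}\rangle\,c([u]_{F'},\xi). \tag{10}$$
Only walls with $w\notin F'$ contribute, so $c(u,\cdot)$ has the stated form.

Next we show that $c(u,\cdot)\equiv0$ implies $c([u]_{F_1},\cdot)\equiv0$ for every wall $F_1$. In (10), take $w=\mathbf n_{F_1}$, replace $\xi$ by $\xi+R'\mathbf n_{F_1}$, and let $R'\to\infty$. The term $F'=F_1$ does not depend on $R'$. Every other term tends to zero, because a basis of $F'\ne F_1$ contains a vector not orthogonal to $\mathbf n_{F_1}$. This proves the implication. Applying it along the chain of walls in the hypothesis shows that the rational function $c(\partial_vg_0,\cdot)$ is not identically zero.

Since $g_0$ is continuous,
$$\mathrm i\nu\langle\xi,v\rangle\Psi_\nu(g_0,\omega)=\Psi_\nu(g_0,\partial_v\omega)+\Psi_\nu(\partial_vg_0,\omega).$$
As above, $(\mathrm i\nu)^{j+1}\Psi_\nu(g_0,\omega)$ is therefore bounded and tends to $\omega(0)\,c(\partial_vg_0,\xi)/\langle\xi,v\rangle$. By Fourier inversion, the integral in the statement equals
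$$\frac1{2\pi}\int(\mathrm i\nu)^{j+1}\hat\eta(\nu)\,\Psi_{-\nu/\varepsilon}(g_0,\omega)\,\mathrm d\nu.$$
Dominated convergence gives the result with $c_\xi=(-1)^{j+1}c(\partial_vg_0,\xi)/\langle\xi,v\rangle$. □

*Proof of optimality.* Under the hypotheses of item 2 of either theorem, $X^0$ has a minimal contact $(\theta,S,A,E)$ of size $m$, with $\|\theta\|=1$. Suppose that $h_1$ is $\mathscr C^{m-1}$ on a neighborhood of $X^0$, which we may take inside $\mathcal V$.

Write $S=\{1,\dots,s\}$, $g=g_{S,A}$, $L=E^\perp$ and $j=\dim L$. By Proposition 2, there are non-zero numbers $\alpha_1,\dots,\alpha_s$ with $\sum\alpha_k=0$ and $\sum\alpha_kX_k^0\in L$. Moreover, the vectors $X^0_k-X^0_1$, $3\le k\le s$, are independent modulo $L$.

**Step 1: moving to a simpler configuration.** By (C2), there is a unit vector $\theta'\in E$, arbitrarily close to $\theta$, with the following property. If $j=0$, then $g(\theta')\ne0$. If $j\ge1$, then $\theta'$ lies in a cell of $E$ where an iterated jump of $g$ is non-zero.

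In the second case, all hyperplanes of the family passing through $\theta'$ contain $E$. By continuity, the linear pieces of $g$ around $\theta'$ agree on $E$. Hence, for small $z$,
$$g(\theta'+z)=g_0(y)+\text{an affine function of }z, \tag{11}$$
where $y$ is the projection of $z$ on $L$. The function $g_0$ satisfies the hypotheses of Lemma 3 for the traces of these hyperplanes on $L$.

In both cases, set
$$X_k'=X_k^0+\big(\langle X_k^0,\theta-\theta'\rangle+\delta_k\big)\theta',$$
where $\delta_k$ is zero on $S$, small and positive on $A$, and small and negative elsewhere. Then (C1) holds for $(X',\theta')$, with strict inequalities outside $S$. The vector $\xi=\sum\alpha_kX_k'$ equals $\sum\alpha_kX^0_k\in L$, because $\theta-\theta'\in E$.

If $j\ge1$, we also add a small vector of $L$ to $X_1'$ so that Lemma 3 applies to $\xi$. This does not change the projections on $\theta'$. All these perturbations can be taken so small that $h_1$ is $\mathscr C^{m-1}$ near $X'$ and the independence modulo $L$ persists.

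**Step 2: isolating the contact.** For $z\in\theta'^\perp$, put $b_k=\langle X_k'-X_1',z\rangle$ for $3\le k\le s$. The space $L$ and the vectors $X_k'-X_1'$ lie in $\theta'^\perp$. By their independence, $(y,b)$ extends to linear coordinates $(y,b,z')$ on $\theta'^\perp$. Empty groups of coordinates are omitted.

Take $\omega(z)=\omega'(y)\omega''(b,z')$, where both factors are smooth, non-negative, positive at $0$ and of small support. Since $f$ is even and 2-homogeneous in $\theta$, central projection provides an even smooth $\chi$ such that
$$h_\chi(X)=\int_{\theta'^\perp}\omega(z)f(X,\theta'+z)\,\mathrm dz .$$
Let $(\Lambda\tau)_k=\tau_k\theta'$ for $k\in S$, and $(\Lambda\tau)_k=0$ otherwise. For small $\tau$ and $z\in\operatorname{supp}\omega$, formulas (1) and (2) and the strict inequalities give
$$f(X'+\Lambda\tau,\theta'+z)=f_0(z)+\sum_{\emptyset\ne C\subset S}g_{C,A}(\theta'+z)\min_{k\in C}\big(\tau_k+\langle X_k',z\rangle\big), \tag{12}$$
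with $f_0$ independent of $\tau$.

Fix $\eta\in\mathscr C_c^\infty(\mathbb R)$ with $\int\eta=1$ and $\eta(0)\ne0$. Let $\kappa=\eta$ if $j=0$, and $\kappa=\eta^{(j+1)}$ if $j\ge1$. Define
$$\varphi(\tau)=\kappa\Big(-\sum_k\alpha_k\tau_k\Big)\,\eta(\tau_1)\prod_{k=3}^s\eta(\tau_1-\tau_k),\qquad\Phi=\partial_1\cdots\partial_s\varphi .$$
The variable $\tau_2$ occurs only in the first factor, and $\alpha_2\ne0$. So $\varphi$ has compact support, and $\Phi$ is a derivative of order $m$ of a test function. By Lemma 2,
$$M(\varepsilon):=\int h_\chi(X'+\varepsilon\Lambda\tau)\Phi(\tau)\,\mathrm d\tau=o(\varepsilon^{m-1}). \tag{13}$$

**Step 3: computing $M(\varepsilon)$.** Only the term $C=S$ of (12) survives integration against $\Phi$. Writing a minimum as an integral of a product of Heaviside functions gives, for $p\in\mathbb R^s$,
$$\int\min_k(\tau_k+p_k)\,\Phi(\tau)\,\mathrm d\tau=(-1)^s\int_{\mathbb R}\varphi(t-p_1,\dots,t-p_s)\,\mathrm dt .$$
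With $p_k=\langle X_k',z\rangle/\varepsilon$, this yields
$$M(\varepsilon)=(-1)^s\,\varepsilon\int_{\theta'^\perp}\omega(z)\,g(\theta'+z)\,\kappa\big(\langle\xi,y\rangle/\varepsilon\big)\prod_{k=3}^s\eta(b_k/\varepsilon)\,\mathrm dz .$$

If $j=0$, then $\xi=0$, $m=s$, and $g(\theta'+z)$ has a constant non-zero sign on $\operatorname{supp}\omega$. Rescaling $b$ gives $M(\varepsilon)\sim c\,\varepsilon^{s-1}=c\,\varepsilon^{m-1}$ with $c\ne0$.

If $j\ge1$, then $m=s+j+1$, and we insert (11). For the affine part, integrate by parts $j+1$ times in $y$ along $\xi$. Since $\eta(\langle\xi,y\rangle/\varepsilon)$ is supported in a slab of width $O(\varepsilon)$, the integral in $y$ is $O(\varepsilon^{j+2})$. The affine part thus contributes $O(\varepsilon^m)$ to $M(\varepsilon)$. For the part $g_0(y)$ the integral factorizes, and Lemma 3 gives
$$M(\varepsilon)\sim c\,\varepsilon\cdot\varepsilon^{s-2}\cdot\varepsilon^{j+1}=c\,\varepsilon^{m-1},\qquad c\ne0 .$$

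Both cases contradict (13). This completes the proof of Theorems 1 and 2. □

## C Proof of Theorem 3

*Notations.* Let $y^{(i)}_\varrho(\theta)$ be the $\varrho$-th largest projection of $Y^{(i)}$. Then $Z_A=\frac1N\sum_i\lambda_i\sum_{\varrho\le|A|}y^{(i)}_\varrho$. For $s=|S|\ge1$, it follows that
$$g_{S,A}=\frac1N\sum_i\lambda_i\sum_{n=0}^{s-1}(-1)^{s-1-n}\binom{s-1}n\,y^{(i)}_{|A|+1+n}. \tag{14}$$
For an input $Y$ and $T\subset[N]$, let $L_T$ be the span of the $Y_l-Y_{l'}$ with $l,l'\in T$.

*Preparatory result.* Let $\theta'$ lie in a cell of a flat $E\ne\mathbb R^d$, and let $W$ be a linear subspace. We use the following fact.

(∗) *If $\nabla g$ is invariant under small translations in $W$ near $\theta'$, and an iterated jump of $g$ on $E$ is non-zero at $\theta'$, then $W\subset E$.*

Indeed, a locally $W$-invariant step function on a flat containing $W$ has no jump across a wall that does not contain $W$. Its jumps across the other walls are again locally $W$-invariant. The fact follows by induction along the chain of walls.

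*Proof that $m\ge m^\star$.* A pure contact gives a visible relation with $\beta=0$ and length at most $|S|$.

Now let $(\theta,S,A,E)$ be a contact with $j=\operatorname{codim}E\ge1$. By (14), some $y^{(i)}_\varrho$ with $|A|<\varrho\le|A|+|S|$ is active on $E$ at $\theta$. By (C1), $S\subset B_\varrho(X,\theta)$.

Choose $\theta'$ near $\theta$, in a cell of $E$ where an iterated jump of $y_\varrho^{(i)}$ is non-zero. Let $T=B_\varrho(Y^{(i)},\theta')$, which is contained in $B_\varrho(Y^{(i)},\theta)$ by continuity. Every hyperplane of the family through $\theta'$ contains $E$, so $L_T\subset E^\perp$. Near $\theta'$, the gradient of $y^{(i)}_\varrho$ is $L_T^\perp$-invariant, so (∗) gives $L_T=E^\perp$.

By (C3), there is $\alpha\ne0$ supported in $S$, with zero sum and $\sum\alpha_kX_k\in L_T$. This vector is a zero-sum combination of $j+1$ points indexed by $T$. We obtain a visible relation of length at most $|S|+j+1$.

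*Proof that $m\le m^\star$ for generic inputs.* We impose two conditions.

- (G1) For any choice of a forest on each input cloud, with at most $d$ edges in total, the edge vectors are linearly independent.
- (G2) No $g_{S,A}$ with $S\ne\emptyset$ vanishes identically on a cell of $\mathbb R^d$.

The edge vectors of forests can be prescribed freely. By (14), the gradient of $g_{S,A}$ on a cell is one of finitely many non-trivial linear combinations of the input points. Both conditions therefore hold outside a proper algebraic set.

Take a visible relation, with data $\theta,\varrho$, input $Y=Y^{(i)}$, and supports $S$ and $T$. Choose $A$ satisfying (C1) with $|A|<\varrho\le|A|+|S|$. If $T=\emptyset$, then (G2) shows that $(\theta,S,A,\mathbb R^d)$ is a contact of size $|S|$.

Assume $T\ne\emptyset$, so that $|T|\ge2$. A spanning forest of all the ties of the inputs in direction $\theta$ has its edges in $\theta^\perp$. By (G1), it has fewer than $d$ edges, and they are independent. Thus $E=L_T^\perp$ is a flat of codimension $|T|-1$, and these ties can be broken in any prescribed way by perturbing $\theta$.

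In particular, there is $v$ such that, for all small $\varepsilon>0$, the only tie in direction $\theta'=\theta+\varepsilon v$ is $T$. We can also arrange that $T$ occupies ranks $q+1,\dots,q+|T|$ that include $\varrho$. These directions $\theta'$ lie in a single cell of $E$.

Near $\theta'$, the order statistics involving $T$ are given by the inclusion-exclusion formula
$$y^{(i)}_{q+1+n}=\sum_{\emptyset\ne C\subset T}(-1)^{|C|-1-n}\binom{|C|-1}n\min_{l\in C}\langle Y_l,\cdot\rangle,\qquad0\le n<|T|,$$
and all the others are linear. By (∗), the minima over $C\subsetneq T$ have no iterated jump on $E$. By (14), the coefficient of the minimum over $T$ in $g_{S,A}$ is
$$\pm\frac{\lambda_i}N\sum_p\binom{|S|-1}{p-|A|-1}\binom{|T|-1}{p-q-1}.$$
It is non-zero, since all terms of the sum are non-negative and the term $p=\varrho$ is positive.

It remains to check that this minimum has a non-zero iterated jump. Fix $l_0\in T$, and choose $w$ with $\langle Y_l-Y_{l_0},w\rangle=-1$ for the other $l\in T$. Then
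$$\partial_w\min_{l\in T}\langle Y_l,\cdot\rangle=\text{const}+\prod_{l\in T\setminus\{l_0\}}H(\langle Y_l-Y_{l_0},\cdot\rangle).$$
Its iterated jump across the successive intersections of these independent hyperplanes is $\pm1$. Hence $g_{S,A}$ is active on $E$ at $\theta$. The relation gives (C3), so $(\theta,S,A,E)$ is a contact of size $|S|+|T|$.

*Proof that all values occur.* A relation of length at most $d+1$ forces a family of at most $d$ difference vectors, taken within $S$ and within $T$, to be dependent. By (G1), this is a proper algebraic condition on $(X_k)_{k\in S}$.

For $2\le n\le d+1$, consider the space of configurations satisfying $X_1+\dots+X_{n-1}=(n-1)X_n$. Any $n-1$ particles can be prescribed freely in it, so its generic element has no relation of length less than $n$. The defining relation is visible, since $X_1,\dots,X_n$ lie in an affine hyperplane. Thus $m^\star=n$.

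For the value $d+2$, let $[Y_l,Y_{l'}]$ be an edge of the convex hull of an input, exposed by a direction $\theta$. By (G1), it contains no other point of that input. Consider the affine space
$$X_1+\dots+X_{d-1}-(d-1)X_d=Y_l-Y_{l'} .$$
In this space any $d-1$ particles can be prescribed freely, and any $d+1$ particles are generically affinely independent. A relation of length at most $d+1$ has either $\beta=0$ or $|S|\le d-1$, so a generic element has none.

Finally, consider the subset where $X_1,\dots,X_d$ span a hyperplane with normal close to $\theta$ and the other particles lie strictly below it. It is non-empty and relatively open, and on it the defining relation is visible with $\varrho=1$. Its generic element has $m^\star=d+2$. □
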